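\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myRem}[myDefn]{Remark}
\newtheorem{myTheorem}[myDefn]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GD}{\Gamma_{\mathrm{D}}}
\newcommand{\GN}{\Gamma_{\mathrm{N}}}
\newcommand{\GR}{\Gamma_{\mathrm{R}}}
\newcommand{\GS}{\Gamma_{\mathrm{S}}}
\newcommand{\GT}{\Gamma_{\mathrm{T}}}
\newcommand{\dual}[2]{\left\langle #1,#2\right\rangle}

\title{A short proof of the differentiability theorem for the Tresca friction problem in linear elasticity}
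\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Bourdin, Caubet and Jacob de Cordemoy: the solution to a parameterized Tresca friction problem in linear elasticity is differentiable, and its derivative solves a tangential Signorini problem. We give a short self-contained proof of the full statement. One algebraic identity provides the second-order term, and a convexity argument provides the strong convergence of the difference quotients without any a priori estimate. Finally we show that the twice epi-differentiability assumed in the theorem follows from the other hypotheses when the friction threshold varies by $O(t)$ in $\LL^2$, and that it cannot be dropped in general.
\end{abstract}

\section{Introduction}

\paragraph{General context and motivation}
An elastic body subject to \textit{Tresca friction} sticks where the shear stress is below a given threshold, and may slip where the threshold is reached. Its displacement solves a variational inequality with a nonsmooth term (see, e.g.,~\cite[Chapter III]{DL}). Hence the derivative of the displacement with respect to the data, which is needed in optimal control, is out of reach of the implicit function theorem. It has been studied through penalization (see, e.g.,~\cite{CD}), through duality (see, e.g.,~\cite{SOK}), and through the \textit{twice epi-differentiability} of Rockafellar~\cite{ROC}. The last approach was developed for scalar models in~\cite{ABC,BCJscalar}, and then for linear elasticity by Bourdin, Caubet and Jacob de Cordemoy in~\cite{BCJ}.

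\paragraph{Objective and methodology}
With the notation of Section~\ref{secmain}, the problem studied in~\cite{BCJ} reads, for $t\geq0$,
\begin{equation}\tag{TP$_t$}\label{TP}
\arraycolsep=2pt
\left\{\begin{array}{rcll}
-\mathrm{div}(\mathrm{Ae}(u_t))&=&f_t&\text{ in }\Omega,\\
u_t&=&0&\text{ on }\GD,\\
\sigma_\nn(u_t)&=&h_t&\text{ on }\GN,\\
|\sigma_\tau(u_t)|\leq g_t\ \text{ and }\ u_{t_\tau}\cdot\sigma_\tau(u_t)+g_t|u_{t_\tau}|&=&0&\text{ on }\GN.
\end{array}\right.
\end{equation}
Our objective is to simplify the proof of~\cite[Theorem 2.25]{BCJ}, which gives the derivative of $t\mapsto u_t$ at $t=0$. The original proof has three parts, and we replace each of them.
\begin{enumerate}[label=(\alph*)]
\item It describes the whole subdifferential of the friction functional by an auxiliary boundary value problem \cite[Lemma 2.16]{BCJ}. We need a single subgradient, and the friction law displays it: it is given by the field $\lambda=-\sigma_\tau(u_0)/g_0$.
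\item It obtains the second-order term from a result on support functions, a Hessian and a computation of normal cones \cite[Propositions 2.20 and 2.23, Lemmas 2.22 and 2.24]{BCJ}. We read this term off the nonnegative quantity $|y|-\lambda\cdot y$.
\item It obtains differentiability from a theorem of Adly and Bourdin \cite[Theorem 4.15]{AB}, which rests on proto-differentiability, convergent supporting hyperplanes and Attouch's theorem. We argue directly. If the quotients $(u_t-u_0)/t$ stayed away from the Signorini solution, then convexity would produce a field with less energy than this solution, which is a minimizer.
\end{enumerate}
Only textbook functional analysis is used.

\paragraph{Main result}
Theorem~\ref{main} asserts that $t\mapsto u_t$ is differentiable at $t=0$ in the $\HH^1$-norm, and that its derivative is the unique weak solution to the tangential Signorini problem~\eqref{SP}. The hypotheses are those of~\cite[Theorem 2.25]{BCJ}, except that one $\LL^4$ condition is relaxed to $\LL^2$.

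\paragraph{Application to the twice epi-differentiability hypothesis}
One of these hypotheses allows a Mosco limit to be exchanged with an integral. Its validity is left open in~\cite[Remark 2.26]{BCJ}. We show that it follows from the other hypotheses if $\|g_t-g_0\|_{\LL^2(\GN)}=O(t)$, which covers the optimal control problem of~\cite{BCJ}. We also show that the theorem becomes false if this hypothesis is simply deleted.

\paragraph{Novelty and relation to earlier work}
The theorem is due to~\cite{BCJ}. Our contributions are the shorter proof and the two complements above, and several ingredients have precedents. The closest work is that of Christof and Wachsmuth~\cite{CW}, who avoid Attouch's theorem by passing to the limit in the inequality satisfied by the difference quotients. We start from the same inequality. Their Theorem~2.13 does not apply here, since it requires a nonsmooth term independent of $t$ and a prior bound $\|u_t-u_0\|=O(t)$. In~\cite{BCJ} the threshold is only pointwise differentiable in $t$, which gives no such bound (see Proposition~\ref{counter}). For a scalar problem in which the nonsmooth term is perturbed in $\LL^\infty$, see Christof and Meyer~\cite{CM}.

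We dispense with the bound by moving along a segment back to a sphere of fixed radius. This device is familiar from the asymptotic theory of convex estimators (see Hjort and Pollard~\cite{HP}). The resulting step is a direct proof of an instance of the classical fact that Mosco convergence implies convergence of proximal points (see~\cite{ATT}). Finally, Fatou's lemma and dominated convergence are usual tools for second-order epi-derivatives of integral functionals (see, e.g.,~\cite{CHR,DO}), and sufficient conditions for the scalar Tresca functional are given in~\cite[Appendix A]{BCJscalar}.

\paragraph{Organization of the paper}
Subsection~\ref{secbvp} sets up the boundary value problems, and Subsection~\ref{secsens} proves the theorem. Section~\ref{sechyp}, which is not needed for that proof, contains the two complements. Appendix~\ref{app} collects definitions and standard facts.

\section{Main result}\label{secmain}

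Let $d\in\{2,3\}$ and let $\Omega\subset\R^d$ be a nonempty bounded connected open set, with $\mathcal{C}^1$-boundary $\Gamma$ and outward unit normal $\nn$. The boundary is the disjoint union of two measurable sets $\GD$ and $\GN$ of positive measure, and almost every point of $\GN$ is interior to $\GN$ in $\Gamma$. We write $|\cdot|$ for the Euclidean norm and, on $\Gamma$, we set $w_\nn:=w\cdot\nn$ and $w_\tau:=w-w_\nn\nn$.

The strain tensor is $\mathrm{e}(w):=\frac12(\nabla w+\nabla w^\top)$. The stiffness tensor $\mathrm{A}$ is bounded and measurable, has the usual symmetries, and is uniformly positive definite on symmetric matrices. We work in the Hilbert space
$$
\HH:=\{w\in\HH^1(\Omega,\R^d)\mid w=0\text{ a.e.\ on }\GD\},\qquad
\dual{v}{w}:=\int_\Omega\mathrm{Ae}(v):\mathrm{e}(w),
$$
with norm $\|\cdot\|$ (see Proposition~\ref{sobolev}). Let $v\in\HH$ be such that $\mathrm{div}(\mathrm{Ae}(v))\in\LL^2(\Omega,\R^d)$. As usual, saying that $\mathrm{Ae}(v)\nn$ belongs to $\LL^2(\GN,\R^d)$, with normal component $\sigma_\nn(v)$ and tangential component $\sigma_\tau(v)$, means that
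\begin{equation}\label{green}
\dual{v}{w}=-\int_\Omega\mathrm{div}(\mathrm{Ae}(v))\cdot w+\int_{\GN}\bigl(\sigma_\nn(v)w_\nn+\sigma_\tau(v)\cdot w_\tau\bigr),\qquad\forall w\in\HH.
\end{equation}
For every $t\geq0$ we are given $f_t\in\LL^2(\Omega,\R^d)$ and $h_t,g_t\in\LL^2(\GN)$, with $g_t>0$ a.e. All limits in $t$ are taken as $t\to0^+$.

\subsection{Three boundary value problems}\label{secbvp}

This subsection defines the objects that appear in the theorem and checks that they exist.

\subsubsection{The Dirichlet-Neumann problem}
The frictionless displacement $F_t\in\HH$ is defined, through the Riesz theorem, by
\begin{equation}\label{DN}
\dual{F_t}{w}=\int_\Omega f_t\cdot w+\int_{\GN}h_tw_\nn,\qquad\forall w\in\HH.
\end{equation}
It is a bounded linear function of $(f_t,h_t)$, and $\sigma_\tau(F_t)=0$ by~\eqref{green}.

\subsubsection{The Tresca friction problem}
Let $\Lambda$ be the set of measurable fields $\mu:\GN\to\R^d$ such that $\mu_\nn=0$ and $|\mu|\leq1$ a.e. By~\eqref{green}, a field $u_t\in\HH$ solves~\eqref{TP} if and only if there exists $\lambda_t\in\Lambda$, namely $\lambda_t=-\sigma_\tau(u_t)/g_t$, such that
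\begin{equation}\label{mult}
\dual{F_t-u_t}{w}=\int_{\GN}g_t\lambda_t\cdot w_\tau\quad\forall w\in\HH,
\qquad\lambda_t\cdot u_{t_\tau}=|u_{t_\tau}|\quad\text{a.e.\ on }\GN.
\end{equation}
The friction functional is $\Phi(t,w):=\int_{\GN}g_t|w_\tau|$. The next result is classical (see~\cite[Chapter III]{DL}), and we include a proof for completeness.

\begin{myProp}\label{tresca}
Problem~\eqref{TP} has a unique solution $u_t$. It is also the unique element of $\HH$ such that
\begin{equation}\label{VI}
\dual{F_t-u_t}{v-u_t}\leq\Phi(t,v)-\Phi(t,u_t),\qquad\forall v\in\HH.
\end{equation}
\end{myProp}

\begin{proof}
Since $\lambda_t\cdot v_\tau\leq|v_\tau|$, \eqref{mult} implies~\eqref{VI}. Two solutions to~\eqref{VI} coincide, as one sees by testing each with the other and adding.

For existence, define $B\mu\in\HH$ by $\dual{B\mu}{w}=\int_{\GN}g_t\mu\cdot w_\tau$. The set $g_t\Lambda$ is bounded, closed and convex in $\LL^2(\GN,\R^d)$, so $B\Lambda$ is convex and weakly compact. Let $B\lambda_t$, with $\lambda_t\in\Lambda$, be the projection of $F_t$ onto $B\Lambda$, and let $u_t:=F_t-B\lambda_t$. Then $\int_{\GN}g_t(\mu-\lambda_t)\cdot u_{t_\tau}\leq0$ for all $\mu\in\Lambda$. For $\mu:=u_{t_\tau}/|u_{t_\tau}|$, extended by zero, the integrand is nonnegative. Hence it vanishes a.e., which gives~\eqref{mult}.
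\end{proof}

\subsubsection{The tangential Signorini problem}
Write $\lambda:=\lambda_0=-\sigma_\tau(u_0)/g_0$ and split $\GN$, up to a null set, into
$$
\GR:=\{u_{0_\tau}\neq0\},\qquad
\GT:=\{u_{0_\tau}=0,\ |\lambda|<1\},\qquad
\GS:=\{u_{0_\tau}=0,\ |\lambda|=1\}.
$$
Since $|\lambda|\leq1$, a nonzero vector $y$ satisfies $|y|=\lambda\cdot y$ if and only if $\lambda=y/|y|$. Thus $\lambda=u_{0_\tau}/|u_{0_\tau}|$ on $\GR$, and we have two descriptions of the same closed convex cone:
\begin{equation}\label{cone}
\begin{aligned}
\KK&:=\{w\in\HH\mid w_\tau=0\text{ a.e.\ on }\GT\text{ and }w_\tau\in\R_+\lambda\text{ a.e.\ on }\GS\}\\
&\phantom{:}=\{w\in\HH\mid |w_\tau|=\lambda\cdot w_\tau\text{ a.e.\ on }\GN\setminus\GR\}.
\end{aligned}
\end{equation}
Set $k:=g_0/|u_{0_\tau}|$ on $\GR$. Assume here that $k\in\LL^2(\GR)$, and let $f_0'\in\LL^2(\Omega,\R^d)$ and $h_0',g_0'\in\LL^2(\GN)$. In terms of $\lambda$, the tangential Signorini problem of~\cite[Theorem 2.25]{BCJ} is
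\begin{equation}\tag{SP$_0'$}\label{SP}
\arraycolsep=2pt
\left\{\begin{array}{rcll}
-\mathrm{div}(\mathrm{Ae}(z))&=&f_0'&\text{ in }\Omega,\\
z&=&0&\text{ on }\GD,\\
\sigma_\nn(z)&=&h_0'&\text{ on }\GN,\\
z_\tau&=&0&\text{ on }\GT,\\
\sigma_\tau(z)+k\bigl(z_\tau-(\lambda\cdot z_\tau)\lambda\bigr)&=&-g_0'\lambda&\text{ on }\GR,\\[3pt]
z_\tau\in\R_+\lambda,\quad(\sigma_\tau(z)+g_0'\lambda)\cdot\lambda&\geq&0&\\
\text{and }\ z_\tau\cdot(\sigma_\tau(z)+g_0'\lambda)&=&0&\text{ on }\GS.
\end{array}\right.
\end{equation}

\begin{myDefn}[Weak solution]\label{weak}
A weak solution to~\eqref{SP} is a field $z\in\KK$ such that $a(z,w-z)\geq L(w-z)$ for all $w\in\KK$, where
\begin{align*}
a(v,w)&:=\dual{v}{w}+\int_{\GR}k\bigl(v_\tau\cdot w_\tau-(\lambda\cdot v_\tau)(\lambda\cdot w_\tau)\bigr),\\
L(w)&:=\int_\Omega f_0'\cdot w+\int_{\GN}h_0'w_\nn-\int_{\GN}g_0'\lambda\cdot w_\tau.
\end{align*}
\end{myDefn}

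This is~\cite[Definition 2.6]{BCJ}, the data $v$ and $\ell$ there being $-\lambda$ and $g_0'$. The forms $a$ and $L$ are continuous, because $k\in\LL^2$ and traces lie in $\LL^4$. Moreover $a$ is symmetric and $a(w,w)\geq\|w\|^2$. By Proposition~\ref{stampacchia}, Problem~\eqref{SP} has a unique weak solution, and this solution minimizes $\frac12a(w,w)-L(w)$ over $w\in\KK$.

\subsection{Sensitivity analysis}\label{secsens}

\subsubsection{The second-order difference quotients}
For $s\in\GN$, let $G(s)(t,\xi):=g_t(s)|\xi_{\tau(s)}|$, $\xi\in\R^d$, be the integrand of $\Phi$. The theorem involves the second-order difference quotients (see Definition~\ref{epi}) of $\Phi$ at $u_0$ for the subgradient $F_0-u_0$,
$$
\Delta_t(w):=\frac{\Phi(t,u_0+tw)-\Phi(t,u_0)-t\dual{F_0-u_0}{w}}{t^2},
$$
and those of $G(s)$ at $u_0(s)$ for the subgradient $\sigma_\tau(F_0-u_0)(s)=g_0(s)\lambda(s)$,
$$
\delta_t(\xi):=\frac{g_t|x+t\xi_\tau|-g_t|x|-tg_0\lambda\cdot\xi_\tau}{t^2},\qquad x:=u_{0_\tau}(s).
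$$
Here and below the dependence on $s$ is not displayed. By~\eqref{mult}, one has $\Delta_t(w)=\int_{\GN}\delta_t(w)$ and $|x|=\lambda\cdot x$. The latter equality gives
\begin{equation}\label{split}
\delta_t(\xi)=g_tq_t(\xi_\tau)+\gamma_t\lambda\cdot\xi_\tau,
\end{equation}
where
$$
\gamma_t:=\frac{g_t-g_0}{t}\qquad\text{and}\qquad q_t(y):=\frac{|x+ty|-\lambda\cdot(x+ty)}{t^2}\geq0.
$$

\begin{myLem}\label{pointwise}
For almost all $s\in\GN$ and all $y\in\R^d$, one has $q_t(y)\to q_0(y)$, and $\liminf q_t(y_t)\geq q_0(y)$ whenever $y_t\to y$, where
$$
q_0(y):=\begin{cases}
\dfrac{|y|^2-(\lambda\cdot y)^2}{2|x|}&\text{if }x\neq0,\\[6pt]
0&\text{if }x=0\text{ and }|y|=\lambda\cdot y,\\
+\infty&\text{if }x=0\text{ and }|y|>\lambda\cdot y.
\end{cases}
$$
If moreover $t\mapsto g_t(s)$ has a derivative $g_0'(s)$ at $t=0$, then
\begin{equation}\label{DG}
\mathrm{D}_e^2G(s)\bigl(u_0(s)\mid\sigma_\tau(F_0-u_0)(s)\bigr)(\xi)=g_0q_0(\xi_\tau)+g_0'\lambda\cdot\xi_\tau,\qquad\forall\xi\in\R^d.
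\end{equation}
\end{myLem}

\begin{proof}
If $x\neq0$, then $\lambda=x/|x|$. Multiplying by the conjugate quantity gives, for $t|y|<|x|$,
$$
q_t(y)=\frac{|y|^2-(\lambda\cdot y)^2}{|x+ty|+\lambda\cdot(x+ty)},
$$
so $q_t(y_t)\to q_0(y)$ whenever $y_t\to y$. If $x=0$, then $q_t(y)=(|y|-\lambda\cdot y)/t$. This nonnegative quantity vanishes if $|y|=\lambda\cdot y$, and otherwise $q_t(y_t)\to+\infty$ whenever $y_t\to y$. This proves the first assertion. Equality~\eqref{DG} then follows from~\eqref{split}, with constant sequences in condition~(M2) of Definition~\ref{mosco}, since $g_t(s)\to g_0(s)>0$ and $\gamma_t(s)\to g_0'(s)$.
\end{proof}

\subsubsection{The derivative of the solution}

\begin{myTheorem}\label{main}
Let $u_t$ be the solution to~\eqref{TP} for all $t\geq0$. Assume that:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{h1} $t\mapsto f_t\in\LL^2(\Omega,\R^d)$ has a derivative $f_0'$ at $t=0$;
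\item\label{h2} $t\mapsto h_t\in\LL^2(\GN)$ has a derivative $h_0'$ at $t=0$;
\item\label{h3} for almost all $s\in\GN$, $t\mapsto g_t(s)$ has a derivative $g_0'(s)$ at $t=0$, and $g_0'\in\LL^2(\GN)$;
\item\label{h4} $k=g_0/|u_{0_\tau}|$ belongs to $\LL^2(\GR)$;
\item\label{h5} $\Phi$ is twice epi-differentiable at $u_0$ for $F_0-u_0$ and, for all $w\in\HH$,
$$
\mathrm{D}_e^2\Phi(u_0\mid F_0-u_0)(w)=\int_{\GN}\mathrm{D}_e^2G(s)\bigl(u_0(s)\mid\sigma_\tau(F_0-u_0)(s)\bigr)(w(s))\,\mathrm{d}s.
$$
\end{enumerate}
Then $t\in\R_+\mapsto u_t\in\HH$ is differentiable at $t=0$, and $u_0'$ is the unique weak solution to~\eqref{SP}.
\end{myTheorem}

\begin{myRem}\normalfont\label{remv}
In~\cite{BCJ}, Hypothesis~\ref{h4} is stated with the smaller space $\LL^4(\GR)$. By~\eqref{DG}, Hypothesis~\ref{h5} says exactly that $\Delta_t$ Mosco epi-converges on $\HH$ to
$$
\Delta_0(w):=\int_{\GN}g_0q_0(w_\tau)+\int_{\GN}g_0'\lambda\cdot w_\tau.
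$$
\end{myRem}

\begin{proof}[Proof of Theorem~\ref{main}]
For $t>0$ let $z_t:=(u_t-u_0)/t$ and $b_t:=(F_t-F_0)/t$. By~\ref{h1} and~\ref{h2}, $b_t$ converges in $\HH$ to the field $b_0=F_0'$ given by~\eqref{DN} with data $(f_0',h_0')$. For $t\geq0$ consider the convex energy
$$
E_t(w):=\tfrac12\|w\|^2-\dual{b_t}{w}+\Delta_t(w),\qquad w\in\HH.
$$
By~\eqref{cone} and the definition of $q_0$, one has $E_0(w)=\frac12a(w,w)-L(w)$ if $w\in\KK$, and $E_0(w)=+\infty$ otherwise. Hence the weak solution $z$ to~\eqref{SP} minimizes $E_0$ over $\HH$, and $E_0(z)$ is finite.

For $t>0$, take $v=u_0+tw$ in~\eqref{VI} and divide by $t^2$. This gives $\dual{b_t-z_t}{w-z_t}\leq\Delta_t(w)-\Delta_t(z_t)$, that is,
\begin{equation}\label{growth}
E_t(z_t)\leq E_t(w)-\tfrac12\|z_t-w\|^2,\qquad\forall w\in\HH.
\end{equation}

Let $t_j\to0^+$. By~\ref{h5} and~(M2), there exist $w_j\to z$ such that $\limsup E_{t_j}(w_j)\leq E_0(z)$. It suffices to prove that $r_j:=\|z_{t_j}-w_j\|$ tends to $0$. Suppose instead that $r_j\geq\eps>0$ along a subsequence, and let
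$$
y_j:=\Bigl(1-\frac{\eps}{r_j}\Bigr)w_j+\frac{\eps}{r_j}\,z_{t_j}
$$
be the point of the segment $[w_j,z_{t_j}]$ at distance $\eps$ from $w_j$. By convexity and~\eqref{growth},
$$
E_{t_j}(y_j)\leq E_{t_j}(w_j)-\frac{\eps}{r_j}\,\frac{r_j^2}{2}\leq E_{t_j}(w_j)-\frac{\eps^2}{2}.
$$
The sequence $(y_j)$ is bounded, so a further subsequence converges weakly to some $y\in\HH$. By~\ref{h5} and~(M1), the weak lower semicontinuity of the norm and the strong convergence of $b_{t_j}$,
$$
E_0(y)\leq\liminf E_{t_j}(y_j)\leq E_0(z)-\frac{\eps^2}{2}.
$$
This contradicts the minimality of $z$. Therefore $z_t\to z$ in $\HH$.
\end{proof}

\begin{myRem}\normalfont
The fact that $u_0'$ minimizes $E_0$ is, by definition of the proximal operator, the formula $u_0'=\mathrm{prox}_{\mathrm{D}_e^2\Phi(u_0\mid F_0-u_0)}(F_0')$ of~\cite{BCJ}.
\end{myRem}

\section{Application to the twice epi-differentiability hypothesis}\label{sechyp}

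\subsection{A sufficient condition}

\begin{myProp}\label{auto}
Assume Hypotheses~\ref{h3} and~\ref{h4} of Theorem~\ref{main}. If $\|g_t-g_0\|_{\LL^2(\GN)}=O(t)$, then Hypothesis~\ref{h5} holds.
\end{myProp}

\begin{proof}
Let $t_j\to0^+$. We check (M1) and (M2) for $\Delta_t$ and $\Delta_0$, using~\eqref{split}. The sequence $(\gamma_{t_j})$ is bounded in $\LL^2(\GN)$ and converges a.e.\ to $g_0'$, so it converges weakly to $g_0'$. If $w_j\rightharpoonup w$ in $\HH$, then the traces converge strongly in $\LL^2$, and thus
$$
\int_{\GN}\gamma_{t_j}\lambda\cdot w_{j_\tau}\longrightarrow\int_{\GN}g_0'\lambda\cdot w_\tau.
$$
It remains to treat the nonnegative term $g_tq_t$.

For (M1), pass to a subsequence that realizes the lower limit and along which the traces converge a.e. Fatou's lemma and Lemma~\ref{pointwise} give
$$
\liminf\int_{\GN}g_{t_j}q_{t_j}(w_{j_\tau})\geq\int_{\GN}g_0q_0(w_\tau).
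$$

For (M2), take $w_j:=w$. We may assume that $w\in\KK$, since otherwise $\Delta_0(w)=+\infty$. Then $q_t(w_\tau)=0$ a.e.\ outside $\GR$. On $\GR$, the inequality $2|x|\,|x+ty|\leq|x|^2+|x+ty|^2$ and the triangle inequality give, respectively,
$$
g_0q_t(w_\tau)\leq\tfrac12k|w_\tau|^2\in\LL^1(\GR)
\qquad\text{and}\qquad
tq_t(w_\tau)\leq2|w_\tau|\in\LL^2(\GR).
$$
By dominated convergence, $g_0q_t(w_\tau)\to g_0q_0(w_\tau)$ in $\LL^1$ and $tq_t(w_\tau)\to0$ in $\LL^2$. Since $g_tq_t=g_0q_t+\gamma_t\,tq_t$ and $\gamma_t$ is bounded in $\LL^2$ for small $t$, we obtain $\int_{\GN}g_tq_t(w_\tau)\to\int_{\GN}g_0q_0(w_\tau)$.
\end{proof}

\begin{myRem}\normalfont
In the optimal control problem of~\cite[Section 3]{BCJ}, the threshold is an affine function of $t$ with values in $\LL^\infty(\GN)$. Hence the second hypothesis of~\cite[Theorem 3.3]{BCJ} follows from the first one.
\end{myRem}

\subsection{A counterexample}

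\begin{myProp}\label{counter}
There exist data satisfying Hypotheses~\ref{h1}--\ref{h4} for which $\|u_t-u_0\|/t$ is unbounded as $t\to0^+$. In particular these hypotheses imply neither the conclusion of Theorem~\ref{main} nor Hypothesis~\ref{h5}.
\end{myProp}

\begin{proof}
Let $\Omega$ be the unit ball, $\GN$ an open half-sphere, $\mathrm{A}$ the identity on symmetric matrices, and $p$ a unit vector. The field $u_0(x):=(1-|x|^2)p$ vanishes on $\Gamma$ and satisfies
$$
-\mathrm{div}(\mathrm{e}(u_0))=(d+1)p,\qquad\sigma_\nn(u_0)=-2p_\nn,\qquad\sigma_\tau(u_0)=-p_\tau,
$$
with $0<|p_\tau|\leq1$ a.e. Take $f_t:=(d+1)p$ and $h_t:=-2p_\nn$ for all $t\geq0$, and $g_0:=1$. Then $u_0$ solves (TP$_0$) and $\GR$ is empty, so~\ref{h1}, \ref{h2} and~\ref{h4} hold.

Let $(B_j)_{j\geq1}$ be a decreasing sequence of subsets of $\GN$ of positive measure, with empty intersection. Let $g^j$ be equal to $|p_\tau|/2$ on $B_j$ and to $1$ elsewhere, and let $v_j$ solve the Tresca problem with the same loads and with threshold $g^j$. Since $|\sigma_\tau(u_0)|>g^j$ a.e.\ on $B_j$, one has $v_j\neq u_0$. Choose $(t_j)$ strictly decreasing to $0$ with $t_j\leq\|v_j-u_0\|/j$. Set $g_{t_j}:=g^j$, and $g_t:=1$ for all other $t$. For each $s\in\GN$ one has $g_t(s)=1$ when $t$ is small enough, so~\ref{h3} holds with $g_0'=0$. However $\|u_{t_j}-u_0\|/t_j\geq j$.
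\end{proof}

\appendix

\section{Notions from variational and functional analyses}\label{app}

\subsection{Reminders from variational analysis}
Let $X$ be a real Hilbert space. The first definition is the usual sequential form of the Mosco convergence of epigraphs (see~\cite[Proposition 3.19]{ATT}). The second one comes from~\cite{AB} and is the one used in~\cite{BCJ}.

\begin{myDefn}[Mosco epi-convergence]\label{mosco}
A family $(\phi_t)_{t>0}$ of extended-real-valued functions on $X$ \emph{Mosco epi-converges} to $\phi_0$ if, for every sequence $t_j\to0^+$ and every $w\in X$:
\begin{enumerate}[label={\rm(M\arabic*)},leftmargin=*]
\item $\liminf\phi_{t_j}(w_j)\geq\phi_0(w)$ for every sequence $w_j\rightharpoonup w$;
\item $\limsup\phi_{t_j}(w_j)\leq\phi_0(w)$ for some sequence $w_j\to w$.
\end{enumerate}
\end{myDefn}

\begin{myDefn}[Parameterized twice epi-differentiability]\label{epi}
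Let $\Psi:\R_+\times X\to\R$ be convex and continuous in its second variable, and let $v$ be a subgradient of $\Psi(0,\cdot)$ at $u\in X$. One says that $\Psi$ is \emph{twice epi-differentiable} at $u$ for $v$ if the second-order difference quotients
$$
w\in X\longmapsto\frac{\Psi(t,u+tw)-\Psi(t,u)-t\dual{v}{w}_X}{t^2}
$$
Mosco epi-converge. Their limit is denoted by $\mathrm{D}_e^2\Psi(u\mid v)$.
\end{myDefn}

\subsection{Reminders from functional analysis}
The first statement gathers Korn's inequality (see~\cite[Chapter III]{DL}) and the trace theorems (see~\cite[Chapter 2]{NEC}). The second one is the projection theorem for the scalar product $a$ (see~\cite[Theorem 5.6]{BRE}).

\begin{myProp}\label{sobolev}
In the setting of Section~\ref{secmain}, the norm $\|\cdot\|$ is equivalent on $\HH$ to the norm of $\HH^1(\Omega,\R^d)$. The trace operator is continuous from $\HH$ to $\LL^4(\GN,\R^d)$, and it is compact with dense range from $\HH$ to $\LL^2(\GN,\R^d)$.
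\end{myProp}

\begin{myProp}\label{stampacchia}
Let $a$ be a continuous, symmetric and coercive bilinear form on $X$, let $L$ be a continuous linear form, and let $K\subset X$ be nonempty, closed and convex. There is a unique $z\in K$ such that $a(z,w-z)\geq L(w-z)$ for all $w\in K$, and it is the minimizer of $\frac12a(w,w)-L(w)$ over $w\in K$.
\end{myProp}

\begin{thebibliography}{99}

\bibitem{AB} S.~Adly and L.~Bourdin. Sensitivity analysis of variational inequalities via twice epi-differentiability and proto-differentiability of the proximity operator. \emph{SIAM J. Optim.}, 28:1699--1725, 2018.

\bibitem{ABC} S.~Adly, L.~Bourdin, and F.~Caubet. Sensitivity analysis of a Tresca-type problem leads to Signorini's conditions. \emph{ESAIM Control Optim. Calc. Var.}, 28, article 29, 2022.

\bibitem{ATT} H.~Attouch. \emph{Variational Convergence for Functions and Operators}. Pitman, 1984.

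\bibitem{BCJscalar} L.~Bourdin, F.~Caubet, and A.~Jacob de Cordemoy. Sensitivity analysis of a scalar mechanical contact problem with perturbation of the Tresca's friction law. \emph{J. Optim. Theory Appl.}, 192:856--890, 2022. arXiv:2410.11760.

\bibitem{BCJ} L.~Bourdin, F.~Caubet, and A.~Jacob de Cordemoy. Sensitivity analysis and optimal control for a friction problem in the linear elastic model. arXiv:2410.22356, 2024.

\bibitem{BRE} H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem{CD} B.~Chaudet-Dumas and J.~Deteix. Shape derivatives for the penalty formulation of elastic contact problems with Tresca friction. \emph{SIAM J. Control Optim.}, 58:3237--3261, 2020.

\bibitem{CHR} C.~Christof. \emph{Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind}. PhD thesis, Technische Universit\"at Dortmund, 2018.

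\bibitem{CM} C.~Christof and C.~Meyer. Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind. \emph{Set-Valued Var. Anal.}, 27:469--502, 2019.

\bibitem{CW} C.~Christof and G.~Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. \emph{Appl. Math. Optim.}, 81:23--62, 2020. Numbering as in arXiv:1711.02720.

\bibitem{DO} C.~N.~Do. Generalized second-order derivatives of convex functions in reflexive Banach spaces. \emph{Trans. Amer. Math. Soc.}, 334:281--301, 1992.

\bibitem{DL} G.~Duvaut and J.-L.~Lions. \emph{Inequalities in Mechanics and Physics}. Springer, 1976.

\bibitem{HP} N.~L.~Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

\bibitem{NEC} J.~Ne\v{c}as. \emph{Direct Methods in the Theory of Elliptic Equations}. Springer, 2012.

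\bibitem{ROC} R.~T.~Rockafellar. Maximal monotone relations and the second derivatives of nonsmooth functions. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 2:167--184, 1985.

\bibitem{SOK} J.~Soko{\l}owski. Sensitivity analysis of contact problems with prescribed friction. \emph{Appl. Math. Optim.}, 18:99--117, 1988.

\end{thebibliography}

\end{document}
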